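\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Re{\mathbb{R}}
\def\Cov{\mathrm{Cov}}
\def\sign{\mathrm{sign}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{define}{Definition}

\title{\LARGE \bf The Optimal Sign of Innovations Filter:\\ The Sharp Riccati Coefficient and the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal estimation of a linear system from one bit per measurement, namely the sign of the difference between the measurement and its exact conditional mean. Sukhavasi and Hassibi asked whether the error covariance is bounded by the modified Riccati recursion with coefficient $2/\pi$. We show that the right coefficient is $1-1/e$. For every time varying system with independent, nondegenerate, log-concave noise, the error covariance is at most $C$ times the solution of the recursion with coefficient $1-1/e$ and dynamics inflated by $1+\epsilon$. Here $C$ depends only on the dimension and on $\epsilon>0$. No larger coefficient has this property, although $2/\pi$ is valid in the same sense for the mean absolute error. Hence a detectable time invariant system is tracked with bounded mean squared error whenever the product of the moduli of its unstable eigenvalues is below $\sqrt e$, and $\sqrt e$ cannot be increased. We then study the Kalman like particle filter with $N$ particles when it sets its own threshold at the median of its prediction. For detectable Gaussian systems with eigenvalue product strictly between $1$ and $2$, it stays within $1/\log N$ of the exact posterior in total variation for $N$ steps, up to logarithmic factors, and no longer.
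\end{abstract}

\section{Introduction}
\label{sec: intro}

In a wireless sensor network, transmitting is expensive and the sensors usually cannot pool their raw measurements. One of the simplest protocols for this setting lets a fusion center broadcast its prediction of the next measurement, and lets the active sensor report whether the measurement was above or below it. This is the \lq sign of innovations' (SOI) scheme \cite{SOI,MLQ}. If one pretends that the conditional state density is Gaussian, the error covariance obeys the modified Riccati recursion of \cite{bruno} with coefficient $2/\pi$.

Sukhavasi and Hassibi \cite{teja,KLPF} showed that the density is not Gaussian, described it exactly, and proposed the Kalman like particle filter (KLPF) to compute it. Their simulations suggested that the recursion is still an upper bound on the error of the optimal filter. They close \cite{KLPF} by asking whether this is so and why, whether any useful bound on that error can be found, and how many particles are needed.

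Stability under quantization is well understood when the quantizer is designed for the purpose. The data rate theorems of \cite{nair,johnston} use encoders that remember their measurements, the one in \cite{kostina} uses an encoder that sees the state, and \cite{leong} treats quantized innovations at high rates. Log-concavity of the conditional density is used for scalar quantizer design in \cite{khina}. These results do not cover the SOI rule, and we are not aware of an earlier bound on the error of its optimal filter for unstable vector systems. For particle filters, long time accuracy is known under stability or tightness assumptions \cite{vanHandel,whiteley}. A fixed number of particles can diverge when the dynamics are unstable \cite{caffarel}, and can make large errors infinitely often even in a scalar Gaussian model \cite{gerber}. In these four works the observations do not depend on the particles. In a sensor network they do, since the particles set the threshold.

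Our main result, Theorem \ref{thm: main}, is a Riccati bound for the optimal SOI filter with coefficient $1-1/e=0.6321\ldots$ in place of $2/\pi=0.6366\ldots$. It allows a constant factor and an arbitrarily small inflation of the dynamics. It holds uniformly over all time varying systems of a given dimension, and hence over all fixed sensor schedules. In the same sense, the coefficient $2/\pi$ bounds the mean absolute error. For the mean squared error $1-1/e$ is sharp, so the conjectured bound is false (Corollary \ref{cor: sharp}). Finally, Theorem \ref{thm: particles} treats the KLPF with thresholds that it sets itself. When these are balanced, and the system is unstable but within the range that they can handle, the number of particles needed for $n$ steps is $n$ up to logarithmic factors.

Several ideas in the proof come from the literature on searching for a fixed vector by comparisons. Centroid cuts with a separate treatment of thin directions appear in \cite{lobel}, potentials combining volumes of all dimensions in \cite{leme}, and concave potentials of the conditional covariance in \cite{cosson}. There it is enough to gain some constant factor per cut. We need the exact factor. It comes from a sharp inequality for one cut (Lemma \ref{lem: onecut}), combined with potentials that tolerate arbitrary side information between cuts (Lemma \ref{lem: tree}).

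\subsection{Notation}
\begin{enumerate}
\item $q_{i:j}$ stands for $\{q_i,\ldots,q_j\}$, $a_+=\max(a,0)$ and $\sign(0)=1$. Logarithms are natural.
\item $|\cdot|$ is the Euclidean norm of a vector or the volume of a set. $A\preceq B$ means that $B-A$ is positive semi-definite.
\item A random vector is isotropic if it has mean zero and identity covariance.
\item If $F$ has eigenvalues $\mu_1,\ldots,\mu_d$, then $\rho(F)=\max_i|\mu_i|$ and $\M(F)=\prod_i\max(1,|\mu_i|)$.
\item $\phi(x;m,P)$ is the Gaussian density with mean $m$ and covariance $P$, and $d_{TV}(f,g)=\frac12\int|f-g|$.
\item $c$ and $C$ are positive constants that may change from line to line.
\end{enumerate}

\section{Problem Statement and Background}
\label{sec: problem}
Consider the system
\begin{align}
\label{eq: sys}
x_{n+1}=F_nx_n+w_n,\qquad y_n=H_nx_n+v_n,
\end{align}
where $x_n\in\Re^d$, $y_n\in\Re$ and the matrices are deterministic. The variables $x_0$, $w_n$, $v_n$ are independent, zero mean and log-concave, for example Gaussian. Their covariances $P_0$, $W_n$, $R_n$ are positive definite. No uniform bounds on these matrices are assumed.

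\begin{define}[Threshold Policy]
A threshold policy transmits $q_n=\sign(y_n-\theta_n)$, where $\theta_n$ is a function of $q_{0:n-1}$. It is $\beta$-balanced, $0<\beta\le1/2$, if each value of $q_n$ has probability at least $\beta$ given $q_{0:n-1}$. The SOI policy is $\theta_n=\E[y_n|q_{0:n-1}]$.
\end{define}

The error of the optimal filter is $\tilde x_n=x_n-\E[x_n|q_{0:n-1}]$, and we write $\Sigma_n=\Cov(x_n|q_{0:n-1})$. For $0<\lambda<1$ and $\epsilon\ge0$, the modified Riccati recursion starts from $P_0$ and reads
\begin{align}
\label{eq: riccati}
P_{n+1}=(1+\epsilon)^2F_n\left(P_n-\lambda\frac{P_nH_n^TH_nP_n}{H_nP_nH_n^T+R_n}\right)F_n^T+W_n.
\end{align}
For the SOI policy with Gaussian noise, the question in \cite{KLPF} is whether $\E\Sigma_n\preceq P_n$ when $\lambda=2/\pi$ and $\epsilon=0$.

We use the following standard facts (see \cite{borell,lovasz} for the first three and \cite{barlow} for the last).
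\begin{enumerate}
\item[(F1)] Log-concavity is preserved by products, affine maps, conditioning on convex sets and weak limits. A log-concave vector with nonsingular covariance has a density.
\item[(F2)] (Gr\"unbaum's inequality.) If $Y$ is real, log-concave and nonconstant, then $1/e\le\Pr(Y\ge\E Y)\le1-1/e$.
\item[(F3)] An isotropic log-concave $U\in\Re^k$ has density at most $C$ and satisfies $\Pr(|U|>t)\le Ce^{-t/C}$, where $C$ depends only on $k$.
\item[(F4)] A log-concave density $f$ on $\Re$ with distribution function $\Phi$ has a nondecreasing hazard rate $f/(1-\Phi)$. If it is supported on $[0,\infty)$, its standard deviation is at most its mean.
\end{enumerate}
A fixed record of bits confines the noise variables to a polyhedron. So all conditional laws given $q_{0:n-1}$ are log-concave, and the SOI policy is $1/e$-balanced.

\section{A Riccati Bound for the Optimal Filter}
\label{sec: bound}

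\begin{thm}[The Riccati Bound]
\label{thm: main}
Apply the SOI policy to \eqref{eq: sys} and let $\epsilon>0$. Suppose that either
\begin{enumerate}
\item[(a)] $r\ge2$ and $\lambda=1-e^{-2/r}$, or
\item[(b)] $r=1$ and $\lambda=2/\pi$.
\end{enumerate}
Then there is a constant $C$, depending only on $d$, $r$ and $\epsilon$, such that the solution of \eqref{eq: riccati} satisfies
\begin{align}
\label{eq: main}
\E\bigl|P_n^{-1/2}\tilde x_n\bigr|^r\le C\qquad\text{for all }n.
\end{align}
In particular, $\E\Sigma_n\preceq CP_n$ for all $n$ when $\lambda=1-1/e$.
\end{thm}

We first study one cut, then a finite sequence of cuts of a static vector, and then compare the filter with the recursion.

\subsection{One Cut Through the Mean}
For a real random variable $Y$, let $b(Y)=\min_t\E|Y-t|$. Being a minimum of expectations, $b$ can only decrease on average when any information is revealed.

\begin{lem}
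\label{lem: onecut}
Let $Y$ be log-concave with standard deviation $\sigma>0$, and let $b=b(Y)$. Let $p_\pm$ be the probabilities of the events $\pm(Y-\E Y)>0$, and let $\sigma_\pm$, $b_\pm$ be the values of $\sigma$, $b$ conditioned on them. Then
\begin{align}
p_\pm b_\pm&\le b/e,\label{eq: cut1}\\
p_+^3\sigma_+^2+p_-^3\sigma_-^2&\le\sigma^2/8.\label{eq: cut2}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $A=\E(Y-\E Y)_+=\E(\E Y-Y)_+$ and $p=p_-$. By (F4), the function $m(u)=(1-u)/f(\Phi^{-1}(u))$ is nonincreasing on $(0,1)$. The substitution $u=\Phi(y)$ gives
\begin{align*}
A=\int_p^1m(u)\,du=\int_0^pm(u)\frac{u}{1-u}\,du.
\end{align*}
Recall that $b=\int\min(\Phi,1-\Phi)\,dy$. We apply this formula to the upper conditional law, and use Chebyshev's inequality for a nonincreasing and a nondecreasing function:
\begin{align*}
p_+b_+=\int_p^1m(u)\min\Bigl(1,\frac{u-p}{1-u}\Bigr)du\le A\int_0^1\min\Bigl(1,\frac{x}{1-x}\Bigr)dx=A\log2.
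\end{align*}
By reflection, $p_-b_-\le A\log2$. So \eqref{eq: cut1} follows once we show that $b\ge eA\log2$. For this we may reflect $Y$ and assume $p\ge1/2$. Then
\begin{align*}
2A-b=\int_0^p\Bigl(2-\frac1u\Bigr)_+m(u)\frac{u}{1-u}\,du\le A\,\psi(p),
\end{align*}
again by Chebyshev's inequality, where $\psi(p)$ is the average of $(2-1/u)_+$ over $[0,p]$ with weight $u/(1-u)$. The function $\psi$ is nondecreasing, and $p\le1-1/e$ by (F2). Direct integration gives $\psi(1-1/e)=(2/e-\log2)/(1/e)=2-e\log2$. This proves \eqref{eq: cut1}.

Next put $a_\pm=p_\pm\sigma_\pm$. By (F4), $a_\pm\le A$. The law of total variance reads
\begin{align*}
\sigma^2=\frac{A^2}{p_+p_-}+\frac{a_+^2}{p_+}+\frac{a_-^2}{p_-}.
\end{align*}
Since $8p_\pm^2\ge8/e^2>1$ and $p_+p_-\le1/4$, we have
\begin{align*}
\sum_\pm\Bigl(8p_\pm-\frac1{p_\pm}\Bigr)a_\pm^2\le A^2\Bigl(8-\frac1{p_+p_-}\Bigr)\le\frac{A^2}{p_+p_-},
\end{align*}
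which is \eqref{eq: cut2}.
\end{IEEEproof}
The exponential law gives equality in \eqref{eq: cut1} on its upper side. This is the origin of the coefficient $1-1/e$.

\subsection{A Sequence of Cuts with Side Information}
\begin{define}[Threshold Tree]
Let $(U,Y_0,\ldots,Y_{T-1})$ be log-concave, with $U$ isotropic in $\Re^k$ and each $Y_t$ nonconstant. A threshold tree of depth $T$ has the sure event as its root, and splits each node $\nu$ at level $t<T$ according to the sign of $Y_t-\theta_\nu$, where $\theta_\nu\in\Re$. It is $\beta$-balanced if each child has conditional probability at least $\beta$. It is centered if $\theta_\nu=\E[Y_t|\nu]$ at every node, in which case we take $\beta=1/e$. Level $t$ is active if $Y_t$ is an affine function of $U$.
\end{define}

The inactive levels will represent measurements that are dominated by noise or by other parts of the state. Put $V_\nu=(\det\Cov(U|\nu))^{1/2}$.

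\begin{lem}
\label{lem: tree}
If a threshold tree has at least $g$ active levels, then
\begin{align}
\label{eq: tree}
\sum_{\text{leaves }\nu}\Pr(\nu)V_\nu^s\le CT^C\gamma^g,\qquad C=C(k,\beta,s),
\end{align}
in each of the following cases:
\begin{enumerate}
\item[(i)] the tree is $\beta$-balanced, $s=1$ and $\gamma=1-\beta$;
\item[(ii)] the tree is centered, $0<s\le2/3$ and $\gamma=0.31^{s/2}$;
\item[(iii)] the tree is centered, $k\le2$, $s=1$ and $\gamma=2^{-3/4}$;
\item[(iv)] the tree is centered, $k=1$, $s=2$ and $\gamma=1/e$.
\end{enumerate}
In each case \eqref{eq: tree} remains true, with the same $\gamma$, when $s$ is increased.
\end{lem}
\begin{IEEEproof}
By (F3), there is a ball of radius $CT$ outside which $U$ has probability at most $\beta^T/2$. Let $\K_\nu\subset\Re^k$ be the intersection of this ball with the half-spaces imposed by the active levels on the path to $\nu$. At an active level the volumes of the two children add up to $|\K_\nu|$. At an inactive level both children inherit $\K_\nu$.

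A leaf has probability at least $\beta^T$, so $\Pr(U\in\K_\nu|\nu)\ge1/2$. The conditional density of $U$ is at most $C/V_\nu$ by (F3). Hence, for every leaf,
\begin{align}
\label{eq: packing}
V_\nu\le C|\K_\nu|\le CT^k.
\end{align}
This proves the last assertion of the lemma.

In each case we now choose a potential $\Gamma_\nu$ that is at most $CT^C$ at the root and at least $cV_\nu^s$ at the leaves. We check that $\sum_\pm p_\pm\Gamma_\pm$ is at most $\gamma\Gamma$ at active levels and at most $\Gamma$ at inactive ones. This gives \eqref{eq: tree}. Here $\pm$ labels the two children of a node, and $p_\pm$ are their conditional probabilities.

(i) Take $\Gamma=|\K|$. At an active level, $\sum p_\pm|\K_\pm|\le(1-\beta)|\K|$.

(ii) By Jensen's inequality it suffices to treat $s=2/3$. Take $\Gamma=|\K|^{2/3}$. At an active level, H\"older's inequality gives $\sum p_\pm\Gamma_\pm\le(p_+^3+p_-^3)^{1/3}\Gamma$. By (F2), $p_+^3+p_-^3\le1-3e^{-1}(1-e^{-1})<0.31$.

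(iii) Take $\Gamma=(V|\K|)^{1/2}$. For $k\le2$ the function $\det^{1/4}$ is concave and monotone on positive semi-definite matrices. So the law of total covariance handles the inactive levels.

At an active level, rotate $U$ so that the cut is made in the coordinate $U_1$, whose conditional standard deviation is $\sigma$. Then $V=\sigma\tau$, where $\tau^2=\min_{a,a'}\E[(U_2-aU_1-a')^2|\nu]$ if $k=2$, and $\tau=1$ if $k=1$. In both cases $\sum p_\pm\tau_\pm^2\le\tau^2$. The Cauchy--Schwarz inequality and \eqref{eq: cut2} give
\begin{align*}
\sum p_\pm^2V_\pm\le\Bigl(\sum p_\pm^3\sigma_\pm^2\Bigr)^{1/2}\Bigl(\sum p_\pm\tau_\pm^2\Bigr)^{1/2}\le V/\sqrt8.
\end{align*}
A second application gives $\sum p_\pm\Gamma_\pm\le(\sum p_\pm^2V_\pm)^{1/2}|\K|^{1/2}\le2^{-3/4}\Gamma$.

(iv) Take $\Gamma_\nu=b(U|\nu)\,|\K_\nu|$. The density bound in (F3) gives $b(U|\nu)\ge cV_\nu$. At an inactive level, $\sum p_\pm b_\pm\le b$. At an active level, \eqref{eq: cut1} gives $\sum p_\pm b_\pm|\K_\pm|\le b|\K|/e$.
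\end{IEEEproof}

\subsection{Comparison with the Riccati Recursion}
Let $\sigma_1\ge\cdots\ge\sigma_d$ be the square roots of the eigenvalues of $P_n^{-1/2}\Sigma_nP_n^{-1/2}$, each replaced by $1$ if it is smaller than $1$. Put $\sigma_{d+1}=1$, $\Delta_0=1$ and $\Delta_k=\sigma_1\cdots\sigma_k$. We write $\Delta_{k,n}$ when the time matters.

\begin{lem}
\label{lem: compare}
Let $\epsilon>0$, let $0=\alpha_0<\alpha_1\le\cdots\le\alpha_d$ be a concave sequence, and put $s_k=1/\alpha_k$. Suppose that, for each $k\le d$, \eqref{eq: tree} holds for all centered trees with $s=s_k$ and $\gamma=(1-\lambda)^{s_k/2}$. Then under the SOI policy
\begin{align*}
\E\Delta_{k,n}^{s_k}\le C\qquad\text{for all }n\text{ and }1\le k\le d.
\end{align*}
The same is true with $\beta$-balanced trees and $\beta$-balanced policies. The constant depends only on $d$, $\beta$, $\lambda$, $\epsilon$ and the $\alpha_k$.
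\end{lem}
\begin{IEEEproof}
\textit{Step 1: Normalization.} Put
\begin{align*}
z_n=P_n^{-1/2}x_n,\qquad h_n=\frac{H_nP_n^{1/2}}{(H_nP_nH_n^T+R_n)^{1/2}},\qquad D_n=(I-\lambda h_n^Th_n)^{-1/2}.
\end{align*}
Then $|h_n|\le1$, and $y_n$ is a positive multiple of $h_nz_n+\bar v_n$, where $\bar v_n$ has variance at most $1$. Moreover
\begin{align*}
z_{n+1}=(1+\epsilon)^{-1}Q_nD_nz_n+\bar w_n,\qquad Q_n=(1+\epsilon)P_{n+1}^{-1/2}F_nP_n^{1/2}D_n^{-1}.
\end{align*}
By \eqref{eq: riccati}, $Q_nQ_n^T\preceq I$ and $\Cov(\bar w_n)\preceq I$. So the pairs $(h_n,Q_n)$ lie in a compact set that does not depend on the system. The matrix $D_n$ is the identity on the kernel of $h_n$, and it multiplies $k$-dimensional volumes by at most $(1-\lambda)^{-1/2}$, for every $k$.

Fix a block length $T$, to be chosen in Step 2, and condition on $q_{0:n-1}$. Primes will denote values at time $n+T$, and $C_T$ a constant that may also depend on $T$. Let $A_t$ be the transition matrix from $z_n$ to $z_{n+t}$. Each continuation of the record has probability at least $\beta^T$, so conditioning on it multiplies a covariance by at most $\beta^{-T}$. Hence, always,
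\begin{align}
\label{eq: crude}
\sigma_i'\le C_T\sigma_i,
\end{align}
and the same bound holds at the intermediate times.

\textit{Step 2: Contraction across a gap.} We claim that there are $T$ and $G>1$, independent of the system, the policy, the time and the record, such that for each $k$
\begin{align}
\label{eq: gap}
\sigma_k\ge G\sigma_{k+1}\quad\Longrightarrow\quad\E\bigl[(\Delta_k')^{s_k}\big|q_{0:n-1}\bigr]\le\frac{1}{2d}\Delta_k^{s_k}.
\end{align}
Assume the gap. Let the columns of the $d\times k$ matrix $O$ be the leading orthonormal eigenvectors of the conditional covariance of $z_n$, and let $\Lambda=\mathrm{diag}(\sigma_1,\ldots,\sigma_k)$. Subtract from all variables their means given $q_{0:n-1}$. Then $U=\Lambda^{-1}O^Tz_n$ is isotropic, and for $t\le T$
\begin{align}
\label{eq: split}
z_{n+t}=A_tO\Lambda U+\xi_t,\qquad h_{n+t}z_{n+t}+\bar v_{n+t}=h_{n+t}A_tO\Lambda U+\bar\xi_t,
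\end{align}
where $\xi_t$ and $\bar\xi_t$ have $L^2$ norm at most $C_T\sigma_{k+1}$. Let $Y_t$ be the second variable in \eqref{eq: split}, scaled to have unit variance. The next $T$ bits form a threshold tree for $(U,Y_{0:T-1})$.

For a leaf $\nu$, put $B_\nu=A_TO\Lambda\,\Cov(U|\nu)^{1/2}$. Then
\begin{align*}
\Cov(z_{n+T}|\nu)\preceq2B_\nu B_\nu^T+C_T\sigma_{k+1}^2I.
\end{align*}
The singular values $\kappa_1\ge\cdots\ge\kappa_k$ of $B_\nu$ satisfy $\kappa_i\le C_T\sigma_i$. Their product is $\Delta_kJV_\nu$, where $J$ is the product of the singular values of $A_TO$. For $i\le k$ we have $\sigma_i'\le\sqrt2\kappa_i+C_T\sigma_i/G$. Multiplying these bounds gives
\begin{align}
\label{eq: ratio}
\Delta_k'/\Delta_k\le2^{k/2}JV_\nu+C_T/G.
\end{align}

Now fix $T$ and $k$, and suppose that \eqref{eq: gap} fails along a sequence of instances with $G\to\infty$. The thresholds for the $Y_t$ are bounded by $\beta^{-T/2}$, because $Y_t$ has probability at least $\beta^T$ on each side of them. Pass to a subsequence along which $O$, the $h_{n+t}$, the $Q_{n+t}$ and the thresholds converge, and $(U,Y_{0:T-1})$ converges in law. By (F1) and (F3), the limit is log-concave and all moments converge. Each limiting $Y_t$ has a density, so the boundaries of the nodes are null sets. Hence the probabilities and conditional moments of all nodes converge. The limiting tree is therefore again centered, or $\beta$-balanced, as the case may be.

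Let $g$ be the number of $t<T$ for which $h_{n+t}A_tO\ne0$ in the limit. For such $t$ we eventually have $|h_{n+t}A_tO\Lambda|\ge c\sigma_k$, with $c>0$ fixed along the subsequence. So $\bar\xi_t$ is negligible, and level $t$ of the limiting tree is active. For every other $t$, $D_{n+t}A_tO=A_tO$ in the limit. Since the $Q_{n+t}$ are contractions, the limiting value of $J$ satisfies
\begin{align*}
J\le(1+\epsilon)^{-kT}(1-\lambda)^{-g/2}.
\end{align*}
By \eqref{eq: ratio} and the hypothesis of the lemma,
\begin{align*}
\limsup\E\bigl[(\Delta_k'/\Delta_k)^{s_k}\big|q_{0:n-1}\bigr]\le2^{ks_k/2}J^{s_k}\,CT^C(1-\lambda)^{gs_k/2}\le CT^C(1+\epsilon)^{-ks_kT}.
\end{align*}
The last constant does not depend on $T$ or on the sequence. Choose $T$ so that the right side is less than $1/(2d)$ for every $k$. This is a contradiction, which proves \eqref{eq: gap}.

\textit{Step 3: A Lyapunov function.} For a constant $M\ge1$, put
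\begin{align*}
\bar\Delta_k=M^{(d-k)^2-d^2}\Delta_k,\qquad\Psi=\max\bigl(1,\bar\Delta_1^{s_1},\ldots,\bar\Delta_d^{s_d}\bigr).
\end{align*}
Then $\bar\Delta_k\le\Psi^{\alpha_k}$ for $0\le k\le d$. Suppose that $\sigma_k<G\sigma_{k+1}$. If $k<d$, concavity of the $\alpha_k$ gives
\begin{align*}
\bar\Delta_k^2\le\frac{G}{M^2}\bar\Delta_{k-1}\bar\Delta_{k+1}\le\frac{G}{M^2}\Psi^{2\alpha_k}.
\end{align*}
If $k=d$, then $\bar\Delta_d\le(G/M)\bar\Delta_{d-1}$. In both cases $\bar\Delta_k\le(G/M)\Psi^{\alpha_k}$. By \eqref{eq: crude}, we can choose $M$ so large that $(\bar\Delta_k')^{s_k}\le\Psi/(2d)$ for every such $k$. For the other $k$, \eqref{eq: gap} gives the same bound in conditional mean. Summing over $k$,
\begin{align*}
\E[\Psi'|q_{0:n-1}]\le1+\Psi/2.
\end{align*}
At time $0$ we have $\Psi=1$. So $\E\Psi\le2$ at all multiples of $T$, and \eqref{eq: crude} covers the remaining times.
\end{IEEEproof}

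\begin{IEEEproof}[Proof of Theorem \ref{thm: main}]
Take $\alpha_k=k/r$ in Lemma \ref{lem: compare}, so that $s_k=r/k$.

In case (a) we need $\gamma\le e^{-1/k}$ in Lemma \ref{lem: tree}. For $k=1$ use (iv). For $k=2$ use (iii), noting that $2^{-3/4}<e^{-1/2}$. For $k\ge3$ use (ii) with $s=2/k$, noting that $0.31<1/e$. In each case we then increase $s$ to $r/k$.

In case (b) we need $\gamma\le(1-2/\pi)^{1/(2k)}$. For $k=1$ use (iii), since $2^{-3/2}<0.354<1-2/\pi$. For $k\ge2$ use (ii) with $s=1/k$.

So $\E\Delta_{1,n}^r\le C$ in both cases. By (F3), $\E[|P_n^{-1/2}\tilde x_n|^r\,|\,q_{0:n-1}]\le C\Delta_{1,n}^r$, and \eqref{eq: main} follows.
\end{IEEEproof}

\section{Stability and Instability of Time Invariant Systems}
\label{sec: lti}
From now on $F$, $H$, $W$ and $R$ do not depend on time, the noise and the initial state are Gaussian, and $(F,H)$ is detectable. Constants may depend on the system, and we write $\rho=\rho(F)$. The next lemma is the known criterion for the modified Riccati recursion with a scalar measurement (see \cite{schenato,braslavsky}).

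\begin{lem}
\label{lem: mare}
If $\M(F)^2(1-\lambda)<1$, then the solution of \eqref{eq: riccati} is bounded for all small $\epsilon>0$.
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{thm}[Stability of the Optimal Filter]
\label{thm: lti}
Use the SOI policy and let $r\ge2$.
\begin{enumerate}
\item[(a)] If $\M(F)<e^{1/r}$, then $\sup_n\E|\tilde x_n|^r<\infty$.
\item[(b)] If $\rho>e^{1/r}$, or if $r=2$ and $\rho=\sqrt e$, then $\E|\tilde x_n|^r\to\infty$.
\end{enumerate}
In particular, if $F$ has at most one eigenvalue outside the unit circle, counted with multiplicity, then the mean squared error is bounded if and only if $\rho<\sqrt e$.
\end{thm}
\begin{IEEEproof}
Part (a) follows from Theorem \ref{thm: main} and Lemma \ref{lem: mare}.

For (b), let $u\ne0$ be the real part of an eigenvector whose eigenvalue has modulus $\rho$. Then $c\rho^t\le|F^tu|\le C\rho^t$. Put $\bar q_t=\sign(HF^tu)$. For $0\le m<n$, the events
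\begin{align*}
\cE_m=\{q_m\ne\bar q_m,\ \text{and }q_t=\bar q_t\text{ for }m<t<n\}
\end{align*}
are disjoint, and $\Pr(\cE_m)\ge e^{-(n-m)}$ by (F2).

Let $u_m$ be the positive multiple of $F^{m+1}u$ with $|W^{-1/2}u_m|=1$. Write $w_m=\zeta u_m+w'$, where $\zeta$ is standard normal and independent of $w'$. Fix a record $q_{0:n-1}$ in $\cE_m$. For $t>m$, the variable $\bar q_ty_t$ is nondecreasing in $\zeta$. So, given the record and all the other noise variables, $\zeta$ is a standard normal truncated to a half-line $[\zeta_0,\infty)$, possibly with $\zeta_0=-\infty$. Such a law has density at most $1+(\zeta_0)_+$, and hence variance at least $c/(1+(\zeta_0)_+^2)$.

The variable $\zeta$ is independent of $q_{0:m}$, and the rest of the record has conditional probability at least $e^{-(n-m)}$. Since $\E e^{\zeta^2/4}=\sqrt2$, Jensen's inequality gives
\begin{align*}
\E[(\zeta_0)_+^2|q_{0:n-1}]\le\E[\zeta^2|q_{0:n-1}]\le C(n-m).
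\end{align*}
The coefficient of $\zeta$ in $x_n$ has norm at least $c\rho^{n-m}$. By Jensen's inequality again, $\mathrm{tr}\,\Sigma_n\ge c\rho^{2(n-m)}/(n-m)$ on $\cE_m$. Therefore
\begin{align*}
\E|\tilde x_n|^r\ge\E(\mathrm{tr}\,\Sigma_n)^{r/2}\ge c\sum_{j=1}^n(\rho^r/e)^j\,j^{-r/2},
\end{align*}
and the sum diverges in the stated cases.
\end{IEEEproof}

\begin{cor}[Sharpness of the Coefficient]
\label{cor: sharp}
Let $r\ge2$ and $1-e^{-2/r}<\lambda<1$. There is a scalar time invariant Gaussian system for which the left side of \eqref{eq: main} is unbounded for all small $\epsilon\ge0$. This applies to $r=2$ and $\lambda=2/\pi$.
\end{cor}
\begin{IEEEproof}
Take $H=1$ and $e^{1/r}<F<(1-\lambda)^{-1/2}$. Then $P_{n+1}\le(1+\epsilon)^2F^2((1-\lambda)P_n+R)+W$, so $P_n$ is bounded. Now use Theorem \ref{thm: lti}(b).
\end{IEEEproof}

For particle filtering we also need a bound on the volume of the conditional law.

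\begin{cor}
\label{cor: volume}
If $\M(F)<1/(1-\beta)$, then $\E(\det\Sigma_n)^{1/2}$ is bounded uniformly over $n$ and over all $\beta$-balanced policies.
\end{cor}
\begin{IEEEproof}
Take $\alpha_1=\cdots=\alpha_d=1$ and $1-\lambda=(1-\beta)^2$ in Lemma \ref{lem: compare}, using Lemma \ref{lem: tree}(i). We have $\det\Sigma_n\le\Delta_{d,n}^2\det P_n$, and $P_n$ is bounded by Lemma \ref{lem: mare}.
\end{IEEEproof}

\section{Application to Particle Filtering}
\label{sec: particles}
Let $P^{kf}_t$ be the prediction covariance of the Kalman filter with unquantized measurements. Put $R_{e,t}=HP^{kf}_tH^T+R$ and $K_t=P^{kf}_tH^T/R_{e,t}$. These sequences are bounded by detectability, and $P^{kf}_t\succeq W$ for $t\ge1$. The following is the KLPF of \cite{KLPF}, without oversampling and written in predictor form.

\begin{flushleft}
\begin{tabular}{p{160mm}}
\hline
Alg 1. KLPF with $N$ particles, setting its own thresholds\\
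\hline
\end{tabular}
\begin{enumerate}
\item Set $X_0^i=0$ for $1\le i\le N$.
\item At time $t$, form the density $\hat\pi_t=\frac1N\sum_i\phi(\cdot\,;X_t^i,P^{kf}_t)$. Broadcast a threshold $\theta_t$ that is a function of $\hat\pi_t$, and receive $q_t=\sign(y_t-\theta_t)$.
\item Give particle $i$ the weight $\omega_t^i=\Pr\bigl(q_t(HX_t^i+\eta-\theta_t)>0\bigr)$, where the probability is over a centered Gaussian $\eta$ of variance $R_{e,t}$. Put $\hat p_t=\frac1N\sum_i\omega_t^i$.
\item Draw $N$ new particles independently. For each, choose a parent $i$ with probability proportional to $\omega_t^i$, draw $\eta$ conditioned on the event in step 3, and take $F(X_t^i+K_t\eta)$. Return to step 2 at time $t+1$.
\end{enumerate}
\end{flushleft}

We call the threshold rule $\beta$-balanced if $\hat p_t\ge\beta$ for both values of $q_t$. The median of the predicted measurement gives $\beta=1/2$. Its mean, clipped to lie between its $1/e$ and $1-1/e$ quantiles, gives $\beta=1/e$. By (F2), this clipping would never alter the exact SOI threshold.

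Let $\cF_t$ be generated by $q_{0:t-1}$ and the random numbers used by the algorithm before time $t$. Let $\pi_t$ be the density of $x_t$ given $\cF_t$. It is the exact posterior for the thresholds that were actually broadcast. Define the lifetime
\begin{align*}
\tau_N=\inf\{t:\ d_{TV}(\hat\pi_t,\pi_t)>1/\log N\}.
\end{align*}

\begin{thm}[Lifetime of the KLPF]
\label{thm: particles}
Run Alg 1 with a $\beta$-balanced rule on a system as in Section \ref{sec: lti}.
\begin{enumerate}
\item[(a)] If $\M(F)<1/(1-\beta)$, then $\Pr\bigl(\tau_N\le N/(\log N)^{d+3}\bigr)\to0$ as $N\to\infty$.
\item[(b)] If $\rho>1$, then $\Pr\bigl(\tau_N\ge N(\log N)^{C}\bigr)\to0$ as $N\to\infty$, for some $C$ depending on the system and $\beta$.
\item[(c)] If $\rho>1$, then for every fixed $N$, almost surely $\liminf_t\rho^{-t}\min_i|X_t^i-x_t|>0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

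So $\tau_N=N^{1+o(1)}$ in probability for the median rule when $1<\M(F)<2$, and for the clipped mean when $1<\M(F)<e/(e-1)$. The upper end of the first range is the data rate limit for one bit per step \cite{nair}. Part (a) uses no forgetting property of the filter. The only long time estimate it needs is Corollary \ref{cor: volume}.

\section{Examples}
\textit{Example 1}: Take $F=1.65$ and $H=W=R=1$. Since $F^2(1-2/\pi)<0.99$, the recursion with coefficient $2/\pi$ and $\epsilon=0$ is bounded. Since $F^2=2.7225>e$, the mean squared error of the optimal SOI filter tends to infinity. Its mean absolute error is bounded, by Theorem \ref{thm: main}(b). The lower bound in the proof of Theorem \ref{thm: lti} comes from long runs of equal bits, whose probability is exponentially small in their length.

\textit{Example 2}: The unstable plant simulated in \cite{KLPF} has $F=\Bigl[\begin{smallmatrix}1.1&1&1\\0&1&1\\0&0&1\end{smallmatrix}\Bigr]$ and $H=[\begin{smallmatrix}1&1&1\end{smallmatrix}]$. It is observable, with $\M(F)=\rho=1.1$. Consider it with one bit per step (two were used there). The $r$th moment of the optimal SOI error is bounded for $r<1/\log1.1\approx10.49$ and unbounded for $r>1/\log1.1$. All three parts of Theorem \ref{thm: particles} apply, with either of the two threshold rules.

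\section{Conclusions}
Up to a constant factor and an arbitrarily small inflation of the dynamics, the modified Riccati recursion bounds the error covariance of the optimal SOI filter, and the best coefficient is $1-1/e$. It is set by the exponential law, which a cut through the mean reproduces with probability $1/e$. Our constant comes from a compactness argument and is not explicit. We do not know whether the inflation can be dropped for $\lambda<1-1/e$. In the range of Theorem \ref{thm: particles}, the number of particles must grow essentially linearly with the horizon, and that growth is enough. That theorem needs balanced thresholds, and we have not proved it for the unclipped particle mean.

\small
\normalsize

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem: mare}]
For small $\epsilon>0$, the matrix $F_\epsilon=(1+\epsilon)F$ has no eigenvalue on the unit circle, $(F_\epsilon,H)$ is detectable, and $\M(F_\epsilon)^2(1-\lambda)<1$. Choose $K$ so that $A=F_\epsilon-KH$ keeps the stable eigenvalues and replaces each unstable eigenvalue $\mu$ by $1/\bar\mu$. Then
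\begin{align*}
1-H(zI-A)^{-1}K=\frac{\det(zI-F_\epsilon)}{\det(zI-A)}
\end{align*}
has modulus $\M(F_\epsilon)$ on the unit circle. By Parseval's identity, $\sum_{j\ge0}(HA^jK)^2=\M(F_\epsilon)^2-1$.

Put $a_n=HP_nH^T$. Eq \eqref{eq: riccati} is a Kalman step with measurement noise variance $((1-\lambda)a_n+R)/\lambda$. Using the suboptimal gain $K$,
\begin{align*}
P_{n+1}\preceq AP_nA^T+\lambda^{-1}\bigl((1-\lambda)a_n+R\bigr)KK^T+W.
\end{align*}
Iterating gives $a_n\le C+\frac{1-\lambda}{\lambda}(\M(F_\epsilon)^2-1)\max_{j<n}a_j$. The coefficient of the maximum is less than $1$. So $a_n$ is bounded, and then so is $P_n$.
\end{IEEEproof}

In parts (a) and (b) below, $\ell=\log N$ and $N$ is large.

\begin{IEEEproof}[Proof of Theorem \ref{thm: particles}(a)]
We compare the real system with one in which the state is drawn from the particles, in the spirit of \cite{pmcmc}, and estimate the likelihood ratio by a Hellinger argument as in \cite{jacod}.

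Let $\tilde\pi_{t+1}$ be the density of $x_{t+1}$ given $q_t$ that Bayes' rule would produce if $x_t$ had density $\hat\pi_t$. Apply the Kalman update to each Gaussian component of $\hat\pi_t$. This shows that, given $\cF_t$ and $q_t$, the value $\hat\pi_{t+1}(x)$ is an average of $N$ independent variables with mean $\tilde\pi_{t+1}(x)$. These variables lie between $0$ and $\det(2\pi W)^{-1/2}$.

Put $Z_t=\hat\pi_t(x_t)/\tilde\pi_t(x_t)$. Given $\cF_t$ and all the noise of the system, $Z_{t+1}$ has mean $1$ and variance at most $C/(N\tilde\pi_{t+1}(x_{t+1}))$. Under the same conditioning, therefore,
\begin{align}
\label{eq: hell}
1-\E\sqrt{Z_{t+1}}=\tfrac12\E\bigl(\sqrt{Z_{t+1}}-1\bigr)^2\le\min\Bigl(1,\frac{C}{N\tilde\pi_{t+1}(x_{t+1})}\Bigr).
\end{align}
Also, $L_t=Z_1\cdots Z_t$ is a martingale with $L_0=1$, for the filtration generated by $\cF_t$, $x_{0:t}$ and $y_{0:t-1}$.

Let $p_t$ be the true probability, given $\cF_t$, of the observed value of $q_t$, and put $\Lambda_t=\prod_{j<t}\hat p_j/p_j$. We claim that
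\begin{align}
\label{eq: lr}
\E[L_t|\cF_t,x_t]=\Lambda_t\frac{\hat\pi_t(x_t)}{\pi_t(x_t)},\qquad
\E[L_t|\cF_t,q_t,x_{t+1}]=\Lambda_{t+1}\frac{\tilde\pi_{t+1}(x_{t+1})}{\pi_{t+1}(x_{t+1})}.
\end{align}
The first identity holds at $t=0$. It implies the second by Bayes' rule, because $L_t$ is independent of $(v_t,w_t)$ given $(\cF_t,x_t)$. Multiplying the second by $Z_{t+1}$ gives the first at time $t+1$, because the new random numbers are independent of everything earlier. This proves the claim.

Put $\delta_t=\E[\,|L_t-1|\,|\cF_t]$. By \eqref{eq: lr}, both $\int|\Lambda_t\hat\pi_t-\pi_t|$ and $|\Lambda_t-1|$ are at most $\delta_t$. So $d_{TV}(\hat\pi_t,\pi_t)\le\delta_t$. Hence $\tau_N\ge\chi$, where $\chi$ is the first time at which $\delta_t>1/\ell$.

Fix $\beta'\in(0,\beta)$ with $\M(F)<1/(1-\beta')$. For $t<\chi$, both values of $q_t$ have true probability at least $\beta'$, and $\Lambda_{t+1}\le2/\beta'$. Replace the thresholds from time $\chi$ onwards by true conditional medians. For each value of the algorithm's random numbers, the result is a $\beta'$-balanced policy. So Corollary \ref{cor: volume} gives
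\begin{align}
\label{eq: vol}
\E\bigl[(\det\Sigma_{t+1})^{1/2};\ t<\chi\bigr]\le C,
\end{align}
where $\Sigma_{t+1}$ is now the covariance of $\pi_{t+1}$. By (F3), there is an ellipsoid $B_{t+1}$, determined by $\pi_{t+1}$, with volume at most $C\ell^d(\det\Sigma_{t+1})^{1/2}$ and with $\Pr(x_{t+1}\notin B_{t+1})\le N^{-2}$.

Let $n=\lfloor N\ell^{-d-3}\rfloor$. Let $S$ be the minimum of $n$, $\chi$ and the first time at which $L_t<1/2$. For $t<S$ we have $\sqrt{L_t}\le\sqrt2L_t$. By \eqref{eq: hell},
\begin{align*}
1-\E\sqrt{L_S}\le\sum_{t<n}\left(\E\bigl[\sqrt{L_t};\ x_{t+1}\notin B_{t+1}\bigr]+\frac CN\E\Bigl[\frac{L_t}{\tilde\pi_{t+1}(x_{t+1})};\ x_{t+1}\in B_{t+1},\ t<\chi\Bigr]\right).
\end{align*}
The first expectation is at most $1/N$ by the Cauchy--Schwarz inequality. By \eqref{eq: lr}, the second equals $\E[\Lambda_{t+1}|B_{t+1}|;\,t<\chi]$, which is at most $C\ell^d$ by \eqref{eq: vol}. Since $\E L_S=1$, we obtain
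\begin{align*}
\E\bigl(\sqrt{L_S}-1\bigr)^2=2\bigl(1-\E\sqrt{L_S}\bigr)\le Cn\ell^d/N\le C\ell^{-3}.
\end{align*}
If $S<\chi\wedge n$, then $L_S<1/2$. So in all cases $(1-L_{\chi\wedge n})_+\le2(1-L_S)_+\le4|1-\sqrt{L_S}|$. Finally,
\begin{align*}
\Pr(\chi\le n)\le\ell\,\E\delta_{\chi\wedge n}=\ell\,\E|L_{\chi\wedge n}-1|=2\ell\,\E(1-L_{\chi\wedge n})_+\le C\ell^{-1/2}.
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm: particles}(b)]
We exhibit a pattern of bits that has probability about $1/N$ and that the particles cannot follow. Write $\tau=\tau_N$.

\textit{Step 1: Preliminaries.} Each sampled $\eta$ has a conditional density bounded by $\beta^{-1}$ times a centered Gaussian density of bounded variance. So, outside an event of probability $N^{-10}$, the variables $x_0$, $w_t$, $v_t$ and all sampled $\eta$ have norm at most $\ell$ up to time $N^2$. Call this the good event.

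Along any line of descent, the difference $d_t=X_t-x_t$ satisfies
\begin{align}
\label{eq: diff}
d_{t+1}=Fd_t+FK_t\eta-w_t.
\end{align}
There is a constant $a\ge1$ such that on the good event, for $t'\le t\le\min(t'+\ell^2,N^2)$,
\begin{align}
\label{eq: shadow}
|d_t|\le\ell^a\rho^{t-t'}(1+|d_{t'}|),\qquad|d_{t'}|\le\ell^a(1+|d_t|).
\end{align}
The first bound holds because $\|F^j\|\le C(1+j)^d\rho^j$. For the second, the stable components of $X_{t'}$ and $x_{t'}$ are at most $C\ell$, while on the complementary invariant subspace the powers of $F^{-1}$ grow at most polynomially.

Let $z$ be an eigenvector of $F$ with eigenvalue $\rho e^{i\omega}$. By detectability $Hz\ne0$, and we may take $Hz=1$. Choose $\varphi$ such that $|\cos(j\omega+\varphi)|\ge1/(2\ell^2)$ for $0\le j\le\ell^2$. This is possible, since each $j$ excludes at most a fraction $1/(2\ell^2)$ of the phases. Let $u$ be the real part of $e^{i\varphi}z$, scaled so that $|W^{-1/2}u|=1$. Then
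\begin{align}
\label{eq: slope}
|HF^ju|\ge\rho^j\ell^{-3},\qquad0\le j\le\ell^2.
\end{align}

Fix a starting time $1\le m\le N^2-\ell^2$. Let $k$ be the least integer with $\rho^k\ge\ell^{2a+16}$, and put $t_1=m+k$. Let $t_2$ be the first time at which $\prod_{t_1\le t<t_2}\hat p_t<1/N$. As $\hat p_t\le1-\beta$, we have $t_2-m\le C\ell$. The pattern is $\bar q_t=\sign(HF^{t-m}u)$, and we put
\begin{align*}
\cE=\{q_t=\bar q_t\text{ for }m\le t<t_2,\ \text{and }\tau>t_2\}.
\end{align*}

\textit{Step 2: $\Pr(\cE)\le4N^{-9}$.} Write $w_{m-1}=\zeta u+w'$, with $\zeta$ standard normal and independent of $w'$. Let $\mathcal A$ be generated by all the random numbers of the algorithm and all the noise other than $\zeta$. Given $\mathcal A$, the particles, thresholds and posteriors that arise along the pattern are fixed. So, up to a null set, $\cE$ is either empty or a half-line $\{\zeta\ge\zeta_0\}$. If $\zeta\ge\zeta_0+\ell^{-2}$, then \eqref{eq: slope} gives the margin
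\begin{align}
\label{eq: margin}
\bar q_t(y_t-\theta_t)\ge\rho^{t-m}\ell^{-5},\qquad m\le t<t_2.
\end{align}

Put $r_{\rm out}=\rho^k\ell^{-a-7}$ and $r_{\rm in}=2\ell^{a+1}$. For $t\ge t_1$, let $n_t$ count the particles at time $t$ whose ancestor at time $t_1$ is within $r_{\rm out}$ of $x_{t_1}$. Given $\cF_t$ and all the noise of the system, $n_{t+1}$ is binomial. Its mean is the total weight of these $n_t$ particles divided by $\hat p_t$. By Chernoff's bound, outside an event of probability $N^{-10}$, the following holds for all $t_1\le t<t_2$: if this mean is at least $\ell^4$, then $n_{t+1}$ is at least $1-1/\ell$ times the mean. Add this requirement and $|\zeta|\le\ell$ to the good event. Its complement then has probability at most $N^{-9}$.

Suppose that $\cE$, the good event and \eqref{eq: margin} all hold. By \eqref{eq: shadow}, each particle counted by $n_t$ has $|d_t|\le2\rho^{t-m}\ell^{-7}$. Hence $\bar q_t(HX_t-\theta_t)\ge\ell$, and its weight is at least $1-1/\ell$. If $n_{t_1}\ge\ell^4$, induction gives $n_{t+1}\ge(1-1/\ell)^2n_t/\hat p_t\ge n_t$. Then $n_{t_2}\ge c\ell^4N>N$, which is impossible. So $n_{t_1}<\ell^4$.

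Let $\mathcal N$ be the event that $x_{t_2}$ is within $\ell$ of some particle at time $t_2$. If $\mathcal N$ also holds, the second bound in \eqref{eq: shadow} shows that some particle at time $t_1$ is within $r_{\rm in}$ of $x_{t_1}$. Call a point sparse if, among the particles at time $t_1$, at least one is within $r_{\rm in}$ of it and fewer than $\ell^4$ are within $r_{\rm out}$. We have shown that on $\cE\cap\mathcal N$ and the good event, either $\zeta<\zeta_0+\ell^{-2}$ or $x_{t_1}$ is sparse.

Given $\mathcal A$, the point $x_{t_1}$ moves along a line as $\zeta$ varies, with speed $|F^ku|\ge r_{\rm out}$. Divide the line into segments of length $r_{\rm out}/2$. If a segment contains a sparse point, then fewer than $\ell^4$ particles are within $r_{\rm in}$ of that segment. So the sparse points fill at most a fraction $4r_{\rm in}\ell^4/r_{\rm out}$ of each segment. The corresponding values of $\zeta\in[-\ell,\ell]$ have Lebesgue measure at most
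\begin{align*}
3\ell\cdot4r_{\rm in}\ell^4/r_{\rm out}=24\ell^{2a+13}\rho^{-k}\le\ell^{-2}.
\end{align*}
On $[-\ell,\ell]$, the density of $\zeta$ given $\zeta\ge\zeta_0$ is at most $2\ell$. Therefore
\begin{align*}
\Pr(\cE\cap\mathcal N)\le\frac4\ell\Pr(\cE)+N^{-9}.
\end{align*}
On the other hand, $\cE\in\cF_{t_2}$, and $\hat\pi_{t_2}$ puts mass $1-o(1)$ within distance $\ell$ of the particles. Since $\tau>t_2$ on $\cE$, it follows that $\Pr(\cE\cap\mathcal N)\ge\Pr(\cE)/2$. The two bounds give $\Pr(\cE)\le4N^{-9}$.

\textit{Step 3: The pattern occurs.} For $t<\tau$ we have $p_t\ge(1-1/(\beta\ell))\hat p_t$, where $p_t$ is the true conditional probability of the observed bit. So on $\{\tau\ge m\}$,
\begin{align*}
\prod_{m\le t<t_2\wedge\tau}p_t\ge c\beta^{k+1}/N\ge\frac1{N\ell^{C_1}}
\end{align*}
for a constant $C_1$, since $k\le C\log\ell$. The indicator that the pattern has been followed so far, divided by the product of the corresponding $p_t$, is a martingale with mean $1$. Hence, given $\tau\ge m$, the pattern is followed until time $t_2\wedge\tau$ with probability at least $1/(N\ell^{C_1})$. In that case either $\tau\le t_2$ or $\cE$ occurs. Thus
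\begin{align*}
\Pr(m\le\tau\le m+\ell^2)\ge\frac{\Pr(\tau\ge m)}{N\ell^{C_1}}-4N^{-9}.
\end{align*}
Let $n=N\ell^{C_1+3}$, and sum over $\lfloor n/(2\ell^2)\rfloor$ disjoint windows that start before $n$. The left sides add up to at most $1$, so $\Pr(\tau\ge n)\le C/\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm: particles}(c)]
Constants may now depend on $N$. Let the row vector $f$ be a left eigenvector of $F$ whose eigenvalue has modulus $\rho$. Let $\xi_t$ be the largest value of $|f(FK_t\eta-w_t)|$ among the $N$ particles drawn at step $t$. Its conditional mean given the past is at most $C$. So there is a constant $B$ such that, given the past at any time $t$, we have $\sum_{j\ge0}\rho^{-j-1}\xi_{t+j}\le B$ with probability at least $1/2$. If this happens and $\min_i|f(X_t^i-x_t)|\ge2B$, then \eqref{eq: diff} gives $\min_i|f(X_{t+j}^i-x_{t+j})|\ge B\rho^j$ for all $j$.

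The particles at time $t$ are independent of $w_{t-1}$. So the condition $\min_i|f(X_t^i-x_t)|\ge2B$ holds as soon as a fixed nondegenerate real Gaussian, the real or imaginary part of $fw_{t-1}$, avoids $N$ intervals of length $4B$. This has probability at least $c$, wherever the intervals lie. Thus the event in (c) has conditional probability at least $c/2$ given the past at every time. By L\'evy's zero-one law it has probability one.
\end{IEEEproof}

\end{document}
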